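\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tM}{\tilde{\mathcal{M}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Convergence Proof for Online Mirror Descent\\ in Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{perolat2021}: continuous-time Online Mirror Descent (OMD) converges to the set of Nash equilibria in strictly monotone multi-population Mean Field Games. Earlier proofs first produce an equilibrium and then build a Lyapunov function around it. We compare the trajectory with itself instead. One regret identity, a double integral and compactness give both convergence and the existence of an equilibrium. The proof uses no fictitious play, fixed point theorem, Bregman divergence or invariance principle. It also applies to discrete-time OMD with decreasing step sizes.
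\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) describe the interaction of very many anonymous agents through a single representative player who faces a population distribution \citep{lasry2007,huang2006}. Online Mirror Descent is a standard way to compute their equilibria. It accumulates the $Q$-functions of past policies and plays a regularized maximizer of the total.

The basic guarantee for this method is Theorem~2 of \citet{perolat2021}. Under a strict monotonicity condition, the continuous-time dynamics converges to the set of Nash equilibria, with no averaging of the policies. Their proof has three parts. A separate analysis of fictitious play supplies an equilibrium. A weighted Bregman divergence from that equilibrium is then differentiated along the dynamics. Finally, a Lyapunov argument is applied to the minimum of these divergences over all equilibria. The later proofs that we know of also start from an equilibrium (Section~\ref{sec:related}).

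Our first contribution is a proof that does not need an equilibrium to start from. It rests on two inequalities, both read from one identity: the regret of OMD against any policy is bounded above, and its regret against its own current policy is non-negative. We apply the first inequality to the policies visited by OMD and integrate over pairs of times. This produces exactly the quantity that defines monotonicity, and forces the population distribution to converge. The second inequality then shows that every accumulation point of the policies is a best response to the limit. Thus a double integral replaces the existence theory, and a subtraction replaces the Lyapunov analysis. The whole proof is in Appendices~\ref{app:dynamics} and~\ref{app:convergence}.

Our second contribution is a by-product. The argument uses so little about the dynamics that it also covers the discrete-time algorithm with square-summable, non-summable step sizes.

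\section{Preliminaries on Mean Field Games}

We use the model of \citet{perolat2021}. There are $N_p$ populations, a finite state space $\X$, a finite action space $\A$ and a horizon $N$. The transition kernel $p(\cdot|x,a)$ does not depend on the populations. Population $i$ has an initial distribution $\mu^i_0\in\Delta\X$ and a reward $r^i:\X\times\A\times(\Delta\X)^{N_p}\to\mathbb{R}$, which is continuous in the distributions. Continuity is implicit in \citet{perolat2021}, whose existence proof differentiates the rewards. Appendix~\ref{app:continuity} shows that the theorem is false without it.

A policy $\pi^i$ specifies $\pi^i_n(\cdot|x)\in\Delta\A$ for each $n\in\{0,\dots,N\}$ and $x\in\X$. The profiles $\pi=(\pi^i)_i$ form a compact set $\Pi$. All norms are Euclidean. We write $\E_{\pi^i}$ for the expectation over
\[
x_0\sim\mu^i_0,\qquad a_n\sim\pi^i_n(\cdot|x_n),\qquad x_{n+1}\sim p(\cdot|x_n,a_n).
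\]
Against a distribution sequence $\mu=(\mu_n)_{n=0}^N$ with $\mu_n\in(\Delta\X)^{N_p}$, the individual and total payoffs are
\[
J^i(\pi^i,\mu)=\E_{\pi^i}\sum_{n=0}^N r^i(x_n,a_n,\mu_n),\qquad J(\pi,\mu)=\sum_{i=1}^{N_p}J^i(\pi^i,\mu).
\]

\paragraph{Backward Equation:} The $Q$-function and the value function are given by $V^{i,\pi^i,\mu}_{N+1}=0$ and
\begin{equation}\label{eq:backward}
\begin{aligned}
Q^{i,\pi^i,\mu}_n(x,a)&=r^i(x,a,\mu_n)+\sum_{x'}p(x'|x,a)\,V^{i,\pi^i,\mu}_{n+1}(x'),\\
V^{i,\pi^i,\mu}_n(x)&=\big\langle \pi^i_n(\cdot|x),\,Q^{i,\pi^i,\mu}_n(x,\cdot)\big\rangle .
\end{aligned}
\end{equation}
In particular, $J^i(\pi^i,\mu)=\sum_x\mu^i_0(x)V^{i,\pi^i,\mu}_0(x)$.

\paragraph{Forward Equation:} A profile $\pi$ induces the distribution sequence $\mu^\pi$, whose $i$-th component starts at $\mu^i_0$ and satisfies
\[
\mu^{i,\pi}_{n+1}(x')=\sum_{x,a}\mu^{i,\pi}_n(x)\,\pi^i_n(a|x)\,p(x'|x,a).
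\]
The maps $\pi\mapsto\mu^\pi$, $J$ and $Q$ are continuous on compact sets. They are therefore bounded and uniformly continuous.

\paragraph{Exploitability and Nash Equilibrium:} For $\sigma,\pi\in\Pi$, define the gain from deviating to $\sigma$, and the exploitability, by
\[
G(\sigma,\pi)=J(\sigma,\mu^\pi)-J(\pi,\mu^\pi),\qquad \phi(\pi)=\max_{\sigma\in\Pi}G(\sigma,\pi).
\]
The maximum splits over the populations, and $\phi$ is continuous and non-negative. A Nash equilibrium (NE) is a profile with $\phi(\pi)=0$.

\paragraph{Monotonicity:} Let
\[
\tM(\pi,\sigma)=J(\pi,\mu^\pi)+J(\sigma,\mu^\sigma)-J(\pi,\mu^\sigma)-J(\sigma,\mu^\pi).
\]
The hypothesis of the theorem is
\begin{equation}\label{eq:M}\tag{M}
\tM(\pi,\sigma)<0\quad\text{if }\mu^\pi\neq\mu^\sigma,\qquad \tM(\pi,\sigma)=0\quad\text{otherwise.}
\end{equation}
We will use it through the continuous function
\[
D(\sigma,\pi):=G(\sigma,\pi)+G(\pi,\sigma)=-\tM(\pi,\sigma).
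\]
Condition \eqref{eq:M} says that $D\ge0$, with equality exactly when $\mu^\sigma=\mu^\pi$.

\section{Online Mirror Descent: algorithm and convergence result}

Let $h:\Delta\A\to\mathbb{R}$ be $\rho$-strongly convex, with $\rho>0$. For $y\in\mathbb{R}^{\A}$, set
\[
h^*(y)=\max_{q\in\Delta\A}\big[\langle y,q\rangle-h(q)\big],\qquad \Gamma(y)=\argmax_{q\in\Delta\A}\big[\langle y,q\rangle-h(q)\big].
\]
As in \citet{perolat2021}, the maximum is taken to be attained, which is automatic for continuous $h$. We do not need their steepness assumption. Adding a constant to $h$ leaves $\Gamma$ unchanged, so we normalize $\min h=0$, that is, $h^*(0)=0$. By convexity, $h$ has a finite maximum, reached at a vertex. It is standard that $\Gamma$ is Lipschitz and that $\nabla h^*=\Gamma$; both facts are checked in Appendix~\ref{app:dynamics}.

\paragraph{Continuous Time Online Mirror Descent (CTOMD):} The dynamics is
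\begin{equation}\label{eq:omd}
y^i_{n,t}(x,a)=\int_0^t Q^{i,\pi^i_s,\mu^{\pi_s}}_n(x,a)\,ds,\qquad \pi^i_{n,t}(\cdot|x)=\Gamma\big(y^i_{n,t}(x,\cdot)\big).
\end{equation}
The letters $s,t,T$ denote learning time, and $n$ denotes time within the game. Equation~\eqref{eq:omd} is an ordinary differential equation for $y$ with a bounded continuous right-hand side. It has a solution on $[0,\infty)$ by Peano's theorem, and our results hold for every solution. Since $Q$ is bounded and $\Gamma$ is Lipschitz, there is a constant $L$ such that
\begin{equation}\label{eq:speed}
\|\pi_t-\pi_T\|\le L\,(t-T)\qquad\text{for all }t\ge T\ge0 .
\end{equation}

\paragraph{Regret:} The regret of the trajectory against a fixed profile $\sigma$ is
\[
R_T(\sigma)=\int_0^T G(\sigma,\pi_t)\,dt .
\]
Apart from \eqref{eq:speed}, the next lemma is all that we need to know about the dynamics. It does not require monotonicity, and it is proved in Appendix~\ref{app:dynamics}.

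\begin{lemma}[Two regret inequalities]\label{lem:regret}
Let $C=N_p(N+1)\max h$. For every $T\ge0$ and every $\sigma\in\Pi$,
\[
R_T(\sigma)\le C\qquad\text{and}\qquad R_T(\pi_T)\ge0 .
\]
\end{lemma}

\paragraph{Convergence to the Nash set:} The first assertion below is Theorem~2 of \citet{perolat2021}.

\begin{theorem}[Convergence of CTOMD]\label{thm:main}
Assume \eqref{eq:M}. Then the set of NE is non-empty, and the distance from $\pi_t$ to this set tends to $0$ as $t\to\infty$. Moreover, $\phi(\pi_t)\to0$, all NE induce the same distribution sequence $\mu^*$, and $\mu^{\pi_t}\to\mu^*$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:convergence}.
\end{proof}

In particular, $\pi_t$ converges to the NE whenever the latter is unique. Single-population games are the case $N_p=1$.

\paragraph{Discrete Time Online Mirror Descent:} Given step sizes $\alpha_k>0$ and $y^{(0)}=0$, the algorithm iterates
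\begin{equation}\label{eq:discrete}
\pi^{i,(k)}_n(\cdot|x)=\Gamma\big(y^{i,(k)}_n(x,\cdot)\big),\qquad
y^{i,(k+1)}_n=y^{i,(k)}_n+\alpha_k\,Q^{i,\pi^{i,(k)},\mu^{\pi^{(k)}}}_n .
\end{equation}
Discretization only changes the constant in Lemma~\ref{lem:regret}, as shown in Appendix~\ref{app:discrete}. This gives the following result.

\begin{corollary}[Convergence of discrete-time OMD]\label{cor:discrete}
Assume \eqref{eq:M}, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then the conclusions of Theorem~\ref{thm:main} hold for the iterates $\pi^{(k)}$ as $k\to\infty$.
\end{corollary}

\section{Related work}\label{sec:related}

The theorem and the original proof are due to \citet{perolat2021}. \citet{fabian2023} adapt their similarity measure to graphon games, and take the equilibrium from the existence theorem of \citet{saldi2018}. For a proximal point method, \citet{isobe2024} also fix an equilibrium, and combine a decreasing divergence with the {\L}ojasiewicz inequality. The corresponding theory for static games is developed by \citet{mertikopoulos2019} and \citet{hadikhanloo2022}. One can shorten the original proof by quoting an existence theorem, but this imports a fixed point or minimax argument. Our proof uses neither, nor does it use the convex set of occupation measures.

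The ingredients of Lemma~\ref{lem:regret} are known. Its proof combines the performance difference identity \citep{kakade2002} with a regret computation at each state \citep{evendar2009}, carried out in continuous time \citep{kwon2017}. The same calculation underlies Lemma~3 of \citet{perolat2021}, and the no-regret property of CTOMD is Theorem~32 of \citet{muller2022}. The second inequality reflects the link between dual averaging and regularized dynamic programming \citep{neu2017}.

The three steps of Appendix~\ref{app:convergence} also have precedents. Symmetrizing a double sum is a classical device for monotone operators \citep{debrunner1964}, and no-regret dynamics are known to yield existence results \citep{freund1999,sorin2023}. Step~2 is the argument of \citet{barbalat1959}. Step~3 is a variant of the fact that limits of regularized learning are equilibria \citep{mertikopoulos2016}, in which only the distributions are known to converge. What we have not found elsewhere is the route itself: obtaining convergence of the distributions by comparing the trajectory with itself, and then deducing equilibrium from the two regret inequalities.

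Rates of convergence are available for other algorithms with Lipschitz rewards. Examples are anchored projected gradient \citep{aydin2026} and, under strong monotonicity, Mirror-Prox \citep{guillou2026}. \citet{guo2026} point out that discrete-time OMD calls for its own analysis. Corollary~\ref{cor:discrete} provides one, with step sizes of the kind used in other game models by \citet{hadikhanloo2017} and \citet{mertikopoulos2019}.

\section{Conclusion}

Convergence of OMD in strictly monotone MFGs follows from two regret inequalities and a bound on the speed of the policies. The existence of an equilibrium is a consequence of the argument. Like the original proof, ours gives no rate for the exploitability of the current policy. It would be interesting to know whether a quantitative form of \eqref{eq:M} yields one by the same method.

\appendix

\section{Online Mirror Descent dynamics}\label{app:dynamics}

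We first check the two standard facts on the regularizer. Let $q=\Gamma(y)$ and $q'=\Gamma(y')$. Strong concavity at the maximizer $q$ gives
\[
\langle y,q\rangle-h(q)\ge\langle y,q'\rangle-h(q')+\tfrac{\rho}{2}\|q-q'\|^2 .
\]
Adding the symmetric inequality gives $\rho\|q-q'\|^2\le\langle y-y',q-q'\rangle$, so $\Gamma$ is $1/\rho$-Lipschitz. By the definition of $h^*$, the difference $h^*(y')-h^*(y)$ lies between $\langle y'-y,q\rangle$ and $\langle y'-y,q'\rangle$. Hence
\begin{equation}\label{eq:smooth}
0\le h^*(y')-h^*(y)-\langle y'-y,\Gamma(y)\rangle\le\|y'-y\|^2/\rho ,
\end{equation}
and in particular $\nabla h^*=\Gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Fix $i$, and write $Q_{n,t}$ and $V_{n,t}$ for the functions \eqref{eq:backward} of $\pi^i_t$ against $\mu^{\pi_t}$. By \eqref{eq:backward},
\[
\E_{\sigma^i}\,r^i(x_n,a_n,\mu^{\pi_t}_n)=\E_{\sigma^i}\big[Q_{n,t}(x_n,a_n)-V_{n+1,t}(x_{n+1})\big].
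\]
Summing over $n$ and subtracting $J^i(\pi^i_t,\mu^{\pi_t})=\E_{\sigma^i}V_{0,t}(x_0)$ gives
\begin{equation}\label{eq:pdl}
J^i(\sigma^i,\mu^{\pi_t})-J^i(\pi^i_t,\mu^{\pi_t})=\sum_{n=0}^N\E_{\sigma^i}\big[Q_{n,t}(x_n,a_n)-V_{n,t}(x_n)\big].
\end{equation}
Both terms on the right are time derivatives. Indeed, by \eqref{eq:omd} and $\nabla h^*=\Gamma$,
\[
Q_{n,t}=\tfrac{d}{dt}\,y^i_{n,t},\qquad
V_{n,t}(x)=\big\langle\Gamma(y^i_{n,t}(x,\cdot)),\tfrac{d}{dt}\,y^i_{n,t}(x,\cdot)\big\rangle=\tfrac{d}{dt}\,h^*\big(y^i_{n,t}(x,\cdot)\big).
\]
The law defining $\E_{\sigma^i}$ does not depend on $t$. We integrate \eqref{eq:pdl} over $[0,T]$, use $y^i_{n,0}=0$ and $h^*(0)=0$, and sum over $i$:
\begin{equation}\label{eq:identity}
R_T(\sigma)=\sum_{i=1}^{N_p}\sum_{n=0}^N\E_{\sigma^i}\Big[\big\langle y^i_{n,T}(x_n,\cdot),\sigma^i_n(\cdot|x_n)\big\rangle-h^*\big(y^i_{n,T}(x_n,\cdot)\big)\Big].
\end{equation}
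By the definition of $h^*$, each bracket is at most $h(\sigma^i_n(\cdot|x_n))\le\max h$. For $\sigma=\pi_T$, the definition of $\Gamma$ shows that it equals $h(\pi^i_{n,T}(\cdot|x_n))\ge0$.
\end{proof}

\section{Online Mirror Descent convergence}\label{app:convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: compare the trajectory with itself.} Since $D(\sigma,\pi)=G(\sigma,\pi)+G(\pi,\sigma)$, the first inequality of Lemma~\ref{lem:regret} gives
\[
\int_0^T\!\!\int_0^T D(\pi_s,\pi_t)\,dt\,ds=2\int_0^T R_T(\pi_s)\,ds\le 2CT .
\]
So for each $T>0$, some $\pi_s$ belongs to the set
\[
K_T=\Big\{\sigma\in\Pi:\ \int_0^T D(\sigma,\pi_t)\,dt\le 2C\Big\}.
\]
These non-empty sets are compact, and they decrease with $T$ because $D\ge0$. They therefore have a common point $\bar\pi$, for which
\begin{equation}\label{eq:finite}
\int_0^\infty D(\bar\pi,\pi_t)\,dt\le 2C .
\end{equation}

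\emph{Step 2: the distributions converge.} Let $\pi^*=\lim_k\pi_{T_k}$, with $T_k\to\infty$, be any accumulation point of the trajectory. Suppose that $D(\bar\pi,\pi^*)>0$. Then there are $\varepsilon,\delta>0$ such that $D(\bar\pi,\cdot)\ge\varepsilon$ on the closed ball of radius $(L+1)\delta$ around $\pi^*$. For all large $k$, by \eqref{eq:speed}, $\pi_t$ stays in this ball throughout $[T_k,T_k+\delta]$. Hence $\int_{T_k}^\infty D(\bar\pi,\pi_t)\,dt\ge\varepsilon\delta$ for all large $k$, which contradicts \eqref{eq:finite}.

Thus $D(\bar\pi,\pi^*)=0$. By \eqref{eq:M}, every accumulation point $\pi^*$ induces the same sequence $\mu^*:=\mu^{\bar\pi}$. Since $\Pi$ is compact and $\pi\mapsto\mu^\pi$ is continuous, $\mu^{\pi_t}\to\mu^*$.

\emph{Step 3: every accumulation point is a NE.} Subtracting the two inequalities of Lemma~\ref{lem:regret} gives, for every $\sigma\in\Pi$,
\[
\frac1T\int_0^T\big[J(\sigma,\mu^{\pi_t})-J(\pi_T,\mu^{\pi_t})\big]\,dt=\frac{R_T(\sigma)-R_T(\pi_T)}{T}\le\frac CT .
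\]
By Step~2, $J(\cdot,\mu^{\pi_t})$ converges to $J(\cdot,\mu^*)$ uniformly on $\Pi$, and so do its time averages. Letting $T=T_k\to\infty$ yields $J(\sigma,\mu^*)\le J(\pi^*,\mu^*)$. As $\mu^*=\mu^{\pi^*}$, this says that $\pi^*$ is a NE.

By compactness of $\Pi$, a NE therefore exists, the distance from $\pi_t$ to the set of NE tends to $0$, and $\phi(\pi_t)\to0$. Finally, any NE $\pi'$ satisfies $D(\pi',\pi^*)\le\phi(\pi^*)+\phi(\pi')=0$, so $\mu^{\pi'}=\mu^*$ by \eqref{eq:M}.
\end{proof}

\section{Discrete time}\label{app:discrete}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Let $\tau_k=\sum_{j<k}\alpha_j$, which tends to infinity, and set $\pi_t=\pi^{(k)}$ for $\tau_k\le t<\tau_{k+1}$. Let $B$ bound all the norms $\|Q^{i,\pi^i,\mu}_n(x,\cdot)\|$, and put $E=B^2\rho^{-1}\sum_k\alpha_k^2$. We keep the notation of Appendix~\ref{app:dynamics}. Summing the updates \eqref{eq:discrete}, and summing \eqref{eq:smooth} over consecutive iterates, gives
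\[
\int_0^{\tau_k}Q_{n,t}\,dt=y^{i,(k)}_n,\qquad
0\le h^*\big(y^{i,(k)}_n(x,\cdot)\big)-\int_0^{\tau_k}V_{n,t}(x)\,dt\le E .
\]
Integrating \eqref{eq:pdl} over $[0,\tau_k]$ thus gives \eqref{eq:identity} with a number in $[0,E]$ added to each bracket. So Lemma~\ref{lem:regret} holds for $T\in\{\tau_k\}$, with $C=N_p(N+1)(\max h+E)$. The bound \eqref{eq:speed} also holds for $T\in\{\tau_k\}$ and all $t\ge T$, because $\|\pi^{(k+1)}-\pi^{(k)}\|\le L\alpha_k$. The proof in Appendix~\ref{app:convergence} now applies unchanged, with $T$ and the $T_k$ chosen in this grid.
\end{proof}

\section{Continuity of the rewards cannot be dropped}\label{app:continuity}

Take one population, $N=1$ and $\X=\A=\{0,1\}$. All players start in state $0$, and action $a$ leads to state $a$. Let $r(x,a,\mu)=x\,f(\mu(1))$, where $f(m)=\frac23-m$ for $m<\frac23$ and $f(m)=-m$ otherwise. Write $m_\pi$ for the probability that $\pi$ chooses action $1$ at the initial state and time. Then $J(\sigma,\mu^\pi)=m_\sigma f(m_\pi)$, and \eqref{eq:M} holds because $f$ is strictly decreasing.

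With the entropic regularizer, CTOMD gives $\dot m=m(1-m)(\frac23-m)$, starting from $m=\frac12$. The solution exists for all time and stays in $[\frac12,\frac23)$. However, a NE would require $f(m_\pi)=0$, or $m_\pi=1$ with $f(1)>0$, or $m_\pi=0$ with $f(0)<0$. None of these is possible, so the set of NE is empty.

\end{document}
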